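# Data Models With Estimable Imprecision: Two Logarithmic Thresholds Under Stable Composition

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that independent outcomes in a finite set are drawn from probabilities which vary within an unknown set $\mathcal M$, in an unknown order fixed in advance. We ask when this set can be learned from one data sequence. We assume that the data arrive in batches of known lengths $L_1\le L_2\le\dots\to\infty$. The *composition* of a batch, the empirical distribution of its probabilities, must change slowly and have support $\mathcal M$ in the limit. The order within a batch is arbitrary.

In this model, the upper prevision of $\mathcal M$ is consistently estimable if and only if $\liminf L_j/\log j<\infty$. A consistent estimator which also never overshoots asymptotically, under any independent data model, exists if and only if $\liminf L_j/\log j=0$. In particular, one explicit estimator, using no selection rules, recovers the upper prevision whenever the probabilities are well distributed with full support in $\mathcal M$. This yields a stationary, coherent version of the Walley–Fine model in which estimation succeeds with lower probability one. In contrast, for no choice of batch lengths can one consistently estimate $\mathcal M$ beyond its convex hull, or the cluster points of relative frequencies.

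## 1 Introduction

Subpopulations, shifting environments and corrupted observations all suggest that data come from a set of probabilities. For such a set to have frequentist meaning, the data should reveal it, as relative frequencies reveal the parameter of an i.i.d. model.

This has been the central difficulty for frequentist imprecise probability. Walley and Fine (1982) estimate the set from oscillations of relative frequencies, but their estimator is only guaranteed to succeed with *upper* probability tending to one. Cozman and Chrisman (1997) and Fierens, Rêgo and Fine (2009) use frequencies along selection rules, which requires rules that can tell which probability acts when. Fröhlich and Williamson (2024) place both approaches in one framework, as estimation of *aggregate* and of *local* (ir)regularity. They conjecture that the first is impossible in general, and they find the access to selection rules needed for the second impractical. They call for more constrained data models together with methods of estimation.

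In this paper we leave the order of the probabilities within each batch free and constrain only their proportions. We then determine exactly how long the batches may be (Theorem 3.3).

- If batches are shorter than logarithmic infinitely often, the upper prevision can be estimated by a procedure that does not exaggerate imprecision even when our assumption fails.
- If they are at best logarithmic, it can still be estimated, but no consistent procedure has this safeguard.
- If they are longer than logarithmic, nothing about a limiting composition can be estimated except its mean.

The positive results use each probability once and never try to locate it. Hidden heterogeneity can therefore be measured without finding the subpopulations which carry it.

Section 2 introduces the data model. Section 3 states the main theorem, derives a stationary model and compares with earlier work. Section 4 gives the explicit estimator and two limits on estimation. The main theorem is proved in the appendix.

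*Who should read this paper?* It is meant for readers interested in the empirical content of imprecise probabilities, and for those who learn from heterogeneous populations without group labels.

*General notation.* The possibility set $\Omega$ is finite with $|\Omega|\ge2$, and $\Delta$ is its probability simplex. The set $\mathcal M\subseteq\Delta$ is always nonempty and closed, with convex hull $\operatorname{co}\mathcal M$. We write $W$ for the 1-Wasserstein distance and $\operatorname{CP}$ for the set of cluster points of a sequence.

## 2 Data Models

A sequence $m=(m_1,m_2,\dots)\in\Delta^\infty$ defines the product measure $\mathbb P_m$ on $\Omega^\infty$. This is the *non-stationary, locally precise* data model of Fröhlich and Williamson (2024).

Cut $\mathbb N$ into consecutive batches $I_1,I_2,\dots$ of lengths $L_1\le L_2\le\dots\to\infty$. The *composition* of batch $j$ is
$$\pi_j:=\frac1{L_j}\sum_{i\in I_j}\delta_{m_i},$$
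a probability measure on $\Delta$.

**Definition 2.1.** A sequence $m\in\mathcal M^\infty$ is *stable for* $\mathcal M$, written $m\in\mathcal S(\mathcal M)$, if

- **S1.** $\max_{j\le j'\le2j}W(\pi_j,\pi_{j'})\to0$ as $j\to\infty$;
- **S2.** every cluster point of $(\pi_j)$ has support $\mathcal M$.

S1 imposes no rate and permits slow drift, so relative frequencies need not converge. S2 says that all of $\mathcal M$ stays in use. Both hold if $\pi_j\to\pi$ with $\operatorname{supp}\pi=\mathcal M$. We then call $\pi$ the *limiting composition*.

### 2.1 Background on Upper Previsions and Their Estimation

By rescaling, it suffices to consider gambles $f:\Omega\to[0,1]$. The coherent upper prevision of $\mathcal M$ is
$$\overline R_{\mathcal M}(f):=\max_{p\in\mathcal M}\mathbb E_p[f].$$
It carries the same information as $\operatorname{co}\mathcal M$ (Walley, 1991).

An *estimator* is a sequence of functions of $(\omega_1,\dots,\omega_n)$. It may use the batch lengths, but not $\mathcal M$ or the compositions.

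**Definition 2.2.** An estimator $\hat R_n$ of the upper prevision is

- *consistent* if $\hat R_n(f)\to\overline R_{\mathcal M}(f)$ holds $\mathbb P_m$-almost surely, for every $f$, every $\mathcal M$ and every $m\in\mathcal S(\mathcal M)$;
- *sound* if $\limsup_n\hat R_n(f)\le\sup_i\mathbb E_{m_i}[f]$ holds $\mathbb P_m$-almost surely, for every $f$ and every $m\in\Delta^\infty$, stable or not.

For other estimands, with values in a metric space, consistency likewise means almost sure convergence under every stable sequence for which the estimand is defined.

## 3 Two Thresholds for Estimable Imprecision

We begin with two coins, whose probabilities of heads are $1/3$ and $2/3$. Let $X_i$ indicate heads.

**Example 3.1.** Choose the coin for each trial independently and uniformly. Almost every resulting sequence uses each coin half of the time. Averaged over this choice, however, the data are fair coin flips. Long-run proportions alone therefore cannot make imprecision estimable.

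**Example 3.2.** Now use each coin once in every consecutive pair of trials. If the orders are chosen independently and uniformly, the probability of heads given the past is always $4/9$, $1/2$ or $5/9$. Fix any countable family of selection rules, which may depend on past outcomes. By the martingale strong law and Fubini's theorem, there is an ordering under which, almost surely, the frequencies along all infinite selections cluster within $[4/9,5/9]$. These rules miss both coins. Yet for every ordering,
$$\mathbb E[(z-X_{2i-1})(z-X_{2i})]=(z-\tfrac13)(z-\tfrac23).$$
The coins are the zeros of a polynomial that we can estimate.

In general, compositions agree only approximately and $\mathcal M$ may be infinite. Our main theorem says how far the idea extends. Put
$$\kappa:=\liminf_{j\to\infty}\frac{L_j}{\log j}.$$

**Theorem 3.3.** *Consider the stable data models for batch lengths $L_1\le L_2\le\dots\to\infty$.*

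1. *A consistent estimator of the upper prevision exists if and only if $\kappa<\infty$.*
2. *A consistent and sound estimator of the upper prevision exists if and only if $\kappa=0$.*

*If $\kappa<\infty$, one can also consistently estimate $\operatorname{co}\mathcal M$ in Hausdorff distance, and the limiting composition, when it exists, in $W$. If $\kappa=\infty$, every consistently estimable function of the limiting composition $\pi$ depends only on its mean $\int p\,d\pi(p)$.*

The proof is in the appendix. Estimating $\pi$ is its easier part. The edge of the support is not continuous in $\pi$, and an arbitrarily rare subpopulation may determine $\overline R_{\mathcal M}$. Nevertheless, we need no lower bound on the size of any subpopulation.

### 3.1 A Stationary, Locally Imprecise Data Model

The theorem also applies when no batches are given. A sequence $m$ is *well distributed* with limit $\pi$ if
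$$\sup_{t\ge0}W\Big(\frac1L\sum_{i=t+1}^{t+L}\delta_{m_i},\,\pi\Big)\to0\qquad(L\to\infty),$$
however slowly. Let $\mathcal W(\mathcal M)$ consist of the well-distributed sequences in $\mathcal M^\infty$ whose limit has support $\mathcal M$. This class is nonempty, because every Borel probability measure on a compact metric space is the limit of a well-distributed sequence (Baayen and Hedrlín, 1965). Define
$$\underline P^{\rm wd}_{\mathcal M}(A):=\inf_{m\in\mathcal W(\mathcal M)}\mathbb P_m(A).$$

**Corollary 3.4.** *The lower probability $\underline P^{\rm wd}_{\mathcal M}$ is coherent and stationary. On events depending on finitely many outcomes, it agrees with the Walley–Fine model $\inf_{m\in\mathcal M^\infty}\mathbb P_m$. There is a single sound estimator such that, for all $\mathcal M$ and $f$,*
$$\underline P^{\rm wd}_{\mathcal M}\big(\hat R_n(f)\to\overline R_{\mathcal M}(f)\big)=1.$$

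*Proof.* Lower envelopes are coherent. The left shift maps $\mathcal W(\mathcal M)$ onto itself, which gives stationarity. Every finite sequence from $\mathcal M$ is a prefix of a member of $\mathcal W(\mathcal M)$, which gives the agreement. Finally, $\mathcal W(\mathcal M)\subseteq\mathcal S(\mathcal M)$ for all batch lengths. Choose $L_j=\lceil\sqrt{\log(j+1)}\,\rceil$ and apply Theorem 3.3. ∎

This is a strong law whose limit is the upper prevision itself. The usual imprecise strong laws only confine averages between the lower and the upper prevision.

### 3.2 A Comparison to Earlier Work

Rêgo and Fine (2005) and Fierens et al. (2009) recover sets of probabilities by selection rules, under computability and complexity restrictions on how the probabilities are chosen. Their choice may depend on past outcomes, whereas ours may not. On the other hand, our order within batches may be algorithmically random, as in Example 3.2.

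Jin and Peng (2016) estimate upper means by maxima of group averages. Their guarantee is asymptotic unbiasedness under a sublinear expectation, which does not give consistency under each sequence of probabilities.

In statistics, the distribution of coin biases is usually learned from repeated tosses of each coin (Tian, Kong and Valiant, 2017). With one toss per coin and biases bounded away from $0$ and $1$, a single shuffled batch is contiguous to an i.i.d. sample (Han and Niles-Weed, 2024). Our estimators accumulate information over exponentially many batches.

Several ingredients are classical. The biases in a sum of independent coins are determined by the zeros of its generating polynomial. Logarithmic windows reveal large deviations along one path, as in the work of Bártfai (1966) and Erdős and Rényi (1970). Polynomials with nonnegative coefficients have few zeros near the positive axis (Obrechkoff, 1923), and Lemma A.3 adapts the potential-theoretic view of this fact in Bergweiler and Eremenko (2015).

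## 4 Estimability

### 4.1 Estimation of Local (Ir)regularity

The sound estimator is explicit. Take a collection $\mathcal B$ of $B$ batches of common length $\ell$. For $1\le k\le\ell$, set
$$\hat e_k(c):=\frac1B\sum_{I\in\mathcal B}\binom\ell k^{-1}\sum_{A\subseteq I,\ |A|=k}\ \prod_{i\in A}\big(c-f(\omega_i)\big),$$
and define
$$\hat R(f):=\min\big\{c\in[0,1]:\ \hat e_k(c)\ge-B^{-1/3}\text{ for all }k\le\ell\big\}.\tag{1}$$
The set is closed and contains $1$, so the minimum exists.

**Proposition 4.1.** *For every $m\in\Delta^\infty$,*
$$\mathbb P_m\big(\hat R(f)>\sup\nolimits_i\mathbb E_{m_i}[f]\big)\le\ell\exp(-B^{1/3}/2).$$

*Proof.* At $c=\sup_i\mathbb E_{m_i}[f]$, independence gives $\mathbb E\hat e_k(c)\ge0$. Moreover, $\hat e_k(c)$ is an average of $B$ independent variables in $[-1,1]$. Apply Hoeffding's inequality and a union bound. ∎

Thus (1) is a finite-sample lower confidence bound without any stability assumption. Appendix A.3 shows that it is consistent along suitable collections when $\kappa=0$.

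Can we learn more about $\mathcal M$ than its upper prevision? The next two proofs use a standard splicing argument (compare Nobel, Morvai and Kulkarni, 1998) and share a construction. Given distributions $\pi^0,\pi^1$ on $\Delta$, fix sequences $a^0,a^1$ in their supports whose empirical distributions converge to them. Given $\lambda_j\in[0,1]$, fill batch $j$ with the first $\lfloor\lambda_jL_j\rfloor$ terms of $a^1$, followed by initial terms of $a^0$. Then
$$W\big(\pi_j,\ \lambda_j\pi^1+(1-\lambda_j)\pi^0\big)\to0.$$

**Proposition 4.2.** *For any batch lengths, if a function $\varphi(\mathcal M)$ is consistently estimable, then $\varphi(\mathcal M)=\varphi(\operatorname{co}\mathcal M)$ for all $\mathcal M$.*

*Proof.* Let $\pi^0$ have support $\mathcal M$ and $\pi^1$ have support $\operatorname{co}\mathcal M$. Build $m$ in rounds, with $\lambda_j=1/q$ in round $q$. If round $q$ lasted forever, the sequence would be stable for $\operatorname{co}\mathcal M$. Hence at some time $n_q$ in this round, the estimate is within $1/q$ of $\varphi(\operatorname{co}\mathcal M)$ with probability at least $2/3$. End the round with the batch containing $n_q$.

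Now independently replace each term taken from $a^1$ by a random element of $\mathcal M$ with that mean. This leaves the law of the data unchanged. Since $\lambda_j\to0$, every realization has limiting composition $\pi^0$ and is stable for $\mathcal M$. The estimate therefore converges almost surely to $\varphi(\mathcal M)$. Comparing along $(n_q)$ gives the claim. ∎

For $\kappa<\infty$, the convex hull is thus the finest estimable feature of $\mathcal M$. This is a frequentist reason for working with convex sets of probabilities.

### 4.2 Estimation of Aggregate (Ir)regularity

By the strong law, the cluster points of relative frequencies almost surely form the set $\mathcal N(m):=\operatorname{CP}(n\mapsto\frac1n\sum_{i\le n}m_i)$.

**Proposition 4.3.** *Fix any batch lengths and any $\mathcal M$ with $|\mathcal M|>1$. No estimator converges almost surely to $\mathcal N(m)$, in Hausdorff distance, for all $m\in\mathcal S(\mathcal M)$.*

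*Proof.* Take $\pi^0,\pi^1$ with support $\mathcal M$ and different means $p^0,p^1$. In round $q$, move $\lambda_j$ to $q\bmod2$ in steps $|\lambda_{j+1}-\lambda_j|\le1/(qj)$, and then hold it there. The harmonic series diverges, so the target is reached.

Holding forever would give a stable sequence with $\mathcal N=\{p^{q\bmod2}\}$. We may therefore end the round after a time at which the estimate is within $1/q$ of this singleton with probability at least $2/3$. The final sequence satisfies S1 by the choice of steps, and it satisfies S2. Under it, the estimator does not converge in probability to any fixed set. ∎

This proves the conjecture in Section 5.2 of Fröhlich and Williamson (2024), read as saying that no single estimator succeeds for all cluster sets. When $\kappa<\infty$, the two manifestations of imprecision thus differ within the same model: the local one is estimable up to convex hull, and the aggregate one is not.

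## 5 Discussion

Learning a set of probabilities does not require learning which probability acts when. Stable proportions suffice, provided that they appear within batches of logarithmic length. Beyond that length, independent random choices already produce stable proportions, and these make the data i.i.d.

Our consistency results come without rates, since stability constrains no finite prefix. It remains to find rates under quantitative versions of S1 and S2, and an efficient estimator for $0<\kappa<\infty$. Our proofs also use that the probabilities are fixed in advance. We do not know what remains true when they may react to earlier outcomes.

## A Appendix: Proof of the Main Theorem

Sections A.1 and A.2 provide the tools. Sections A.3 and A.4 construct the estimators, and Sections A.5 and A.6 prove the converse statements.

### A.1 Stages and Polynomials

**Lemma A.1.** *If $\kappa<\infty$, there are $a>0$, strictly increasing integer sequences $(J_s)$ and $(\ell_s)$, and collections $\mathcal B_s$ of $B_s\ge e^{a\ell_s}$ batches, all of length $\ell_s$ and with indices in $(J_s/2,J_s]$. If $\kappa=0$, we can also arrange that $\ell_s^{-1}\log B_s\to\infty$.*

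*Proof.* Choose $J_s\to\infty$ with $L_{J_s}/\log J_s\to\kappa$. At most $L_{J_s}$ lengths occur among the batches with indices in $(J_s/2,J_s]$. So some length $\ell_s$ occurs $B_s\ge J_s/(2L_{J_s})$ times, and this is at least $\sqrt{J_s}$ for large $s$. Then $\ell_s^{-1}\log B_s\ge\log J_s/(2L_{J_s})$. Since $\ell_s\to\infty$, a subsequence has the required properties. ∎

We call $\mathcal B_s$ *stage* $s$, and often write $\ell$ and $B$ without the index. At time $n$, our estimators report the value computed from the last completed stage.

Fix $f$, and put $X_i=f(\omega_i)$ and $\theta_i=\mathbb E_{m_i}[f]$. Define
$$\hat P_s(z):=\frac1B\sum_{I\in\mathcal B_s}\prod_{i\in I}(z-X_i),\qquad P_s(z):=\mathbb E\hat P_s(z)=\frac1B\sum_{I\in\mathcal B_s}\prod_{i\in I}(z-\theta_i).$$

A *mixture* of degree $\ell$ is a finite convex combination of polynomials $\prod_{i\le\ell}(z-t_i)$ with $t\in[0,1]^\ell$. Its *profiles* are the empirical distributions of the vectors $t$ used. Thus $P_s$ is a mixture.

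Let $\rho_s$ be the empirical distribution of the $\theta_i$ in batch $J_s$. If $m\in\mathcal S(\mathcal M)$ and $b:=\overline R_{\mathcal M}(f)$, then Definition 2.1 gives:

> **(∗)** All $\theta_i\le b$. The profiles of $P_s$ are uniformly within $o(1)$ of $\rho_s$. Every cluster point $\rho$ of $(\rho_s)$ satisfies $\max\operatorname{supp}\rho=b$.

For a probability measure $\sigma$ on $[0,1]$, let $U_\sigma(z):=\int\log|z-t|\,d\sigma(t)$. This function is harmonic off the support of $\sigma$. A product with profile $\sigma$ has modulus $e^{\ell U_\sigma(z)}$.

For $d>0$, the function $h_d(z,t):=\log\max(|z-t|,d)$ is $1/d$-Lipschitz in each variable. Hence, for all $\sigma,\rho$ and $z$,
$$U_\sigma(z)\le\int h_d(z,t)\,d\rho(t)+W(\sigma,\rho)/d.\tag{2}$$
The integral equals $U_\rho(z)$ if $z$ has distance at least $d$ from $\operatorname{supp}\rho$.

### A.2 Locating the Edge of the Support

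The first lemma is a form of the two-constants theorem (Ransford, 1995).

**Lemma A.2.** *Let $D\subseteq\mathbb C$ be a domain, $D_0\subset D$ a closed disc of positive radius, and $K\subset D$ compact. There are $\tau>0$ and a compact $K'$ with $K\cup D_0\subseteq K'\subset D$ such that the following holds. If $u$ is subharmonic on $D$, $u\le A$ on $K'$, and $u\le A-\delta$ on $D_0$ with $\delta\ge0$, then $u\le A-\tau\delta$ on $K$.*

*Proof.* Take a compact connected $K_0\subset D$ containing $K\cup D_0$. Choose $\xi>0$, smaller than the radius of $D_0$, such that the closed $5\xi$-neighbourhood $K'$ of $K_0$ lies in $D$.

Suppose $u\le A-\delta'$ on the $\xi$-disc around some $z_0\in K_0$. If $|z-z_0|\le2\xi$, the $3\xi$-disc around $z$ contains that disc and lies in $K'$. The sub-mean inequality gives $u(z)\le A-\delta'/9$. In particular, this bound holds on the $\xi$-disc around any $z_1$ with $|z_1-z_0|\le\xi$.

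By compactness and connectedness, there is $N$ such that every point of $K_0$ is reached from the centre of $D_0$ in at most $N$ such steps within $K_0$. Take $\tau=9^{-N}$. ∎

The next lemma carries both positive results. For $c\in[0,1]$ and $\gamma\in(0,1]$, let
$$K_{c,\gamma}:=\{x+iy:\ c+\gamma\le x\le3,\ |y|\le1\}.$$

**Lemma A.3 (Edge lemma).** *Let $P_s$ be mixtures of degrees $\ell_s\to\infty$ whose profiles converge uniformly to $\rho$. Let $Q_s$ be monic polynomials of the same degrees, with nonnegative coefficients in powers of $z-c_s$, where $c_s\in[0,c]$. Suppose that for all large $s$,*
$$|P_s(x+iy)-Q_s(x+iy)|\le\tfrac12Q_s(x)\,e^{\ell_sy^2/(2\gamma^2)}\quad\text{on }K_{c,\gamma}.\tag{3}$$
*Then $\operatorname{supp}\rho\subseteq[0,c+\gamma]$.*

*Proof.* Let $\varepsilon_s\to0$ bound the distances from the profiles of $P_s$ to $\rho$.

*Step 1: $P_s$ grows slowly away from the real axis.* On $K_{c,\gamma}$ we have $|x+iy-c_s|\le(x-c_s)e^{y^2/(2\gamma^2)}$. The nonnegative coefficients give $|Q_s(x+iy)|\le Q_s(x)e^{\ell y^2/(2\gamma^2)}$. Also, (3) with $y=0$ gives $|P_s(x)|\ge Q_s(x)/2$. Using (3) once more,
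$$|P_s(x+iy)|\le3|P_s(x)|\,e^{\ell y^2/(2\gamma^2)}\quad\text{on }K_{c,\gamma}.\tag{4}$$

*Step 2: an upper bound.* If $x_s\to x$, then (2) gives
$$\ell^{-1}\log|P_s(x_s)|\le\int h_d(x,t)\,d\rho(t)+(\varepsilon_s+|x_s-x|)/d.$$
Let $s\to\infty$ and then $d\downarrow0$. By monotone convergence, $\limsup_s\ell^{-1}\log|P_s(x_s)|\le U_\rho(x)$.

*Step 3: a lower bound despite cancellation.* The function $u_s:=\ell^{-1}\log|P_s|-U_\rho$ is subharmonic on $D=\mathbb C\setminus[0,1]$. By (2), $u_s(z)\le\varepsilon_s/\operatorname{dist}(z,[0,1])$. At $z=2$ all products in $P_s$ are positive, and $t\mapsto\log(2-t)$ is 1-Lipschitz on $[0,1]$. So $u_s(2)\ge-\varepsilon_s$.

Apply Lemma A.2 with $K=\{2\}$ and any closed disc $D_0\subset D$. With $A_s:=\varepsilon_s/\operatorname{dist}(K',[0,1])$, we obtain
$$0\le\tau\big(A_s-\max\nolimits_{D_0}u_s\big)\le A_s+\varepsilon_s.$$
Thus $\max_{D_0}u_s\to0$. The disc may be arbitrarily small. By a diagonal argument, every $z\in D$ is therefore the limit of points $z_s$ with $\ell^{-1}\log|P_s(z_s)|\to U_\rho(z)$.

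*Step 4: conclusion.* Let $c+\gamma<x\le1$ and $0<y<1$. Then $x+iy$ is interior to $K_{c,\gamma}$. Evaluate (4) at the points $z_s\to x+iy$ from Step 3, and apply Step 2 to their real parts. This yields $U_\rho(x+iy)\le U_\rho(x)+y^2/(2\gamma^2)$. In particular $U_\rho(x)$ is finite, and
$$\frac{\log2}{2}\,\rho([x-y,x+y])\le\frac12\int\log\Big(1+\frac{y^2}{(x-t)^2}\Big)d\rho(t)\le\frac{y^2}{2\gamma^2}.$$
At most $1+1/y$ such intervals cover $(c+\gamma,1]$. Letting $y\downarrow0$ gives $\rho((c+\gamma,1])=0$. ∎

### A.3 A Sound and Consistent Estimator for $\kappa=0$

Take stages with $\ell_s^{-1}\log B_s\to\infty$, and let $c_s$ be the value of (1) at stage $s$. Since $B_s\ge e^{a\ell_s}$ and $\ell_s\ge s$, the bounds in Proposition 4.1 are summable. The Borel–Cantelli lemma gives soundness.

For consistency, put $e_k(c):=\mathbb E\hat e_k(c)$ for each fixed $c$, and $e_0:=1$. Apply Hoeffding's inequality to all $k\le\ell$ and all $c\in\{0,1/B,\dots,1\}$. The probability that some deviation exceeds $B^{-1/3}$ is at most $2\ell(B+1)\exp(-B^{1/3}/2)$, which is again summable. Both $\hat e_k$ and $e_k$ are $\ell$-Lipschitz on $[0,1]$. So almost surely, for all large $s$,
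$$|\hat e_k(c)-e_k(c)|\le2B^{-1/3}\qquad\text{for all }k\le\ell,\ c\in[0,1].$$
On this event, $e_k(c_s)\ge-3B^{-1/3}$ for all $k$.

Let $m$ be stable, and suppose that $\liminf c_s<b$. Pass to a subsequence with $c_s\le c<b$ and $\rho_s\to\rho$, and choose $\gamma>0$ with $c+\gamma<b$. We have
$$P_s(z)=\sum_{k=0}^\ell\binom\ell k e_k(c_s)(z-c_s)^{\ell-k}.$$
Define $Q_s$ by replacing each $e_k(c_s)$ with its positive part. On $K_{c,\gamma}$ we have $|z-c_s|\le4$ and $Q_s(x)\ge\gamma^\ell$. Hence, for large $s$,
$$|P_s(z)-Q_s(z)|\le3B^{-1/3}5^\ell\le\tfrac12\gamma^\ell\le\tfrac12Q_s(x).$$
Lemma A.3 gives $\max\operatorname{supp}\rho\le c+\gamma<b$, contradicting (∗). Together with soundness, this proves $c_s\to b$. ∎

### A.4 A Consistent Estimator for $\kappa<\infty$

Now the sampling error in $\hat P_s$ need only be negligible far from $[0,1]$. We carry that information inward with Lemma A.2. Let $m$ be stable and put $r:=\max(3,16/a)$.

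*Step 1: concentration.* Almost surely, for all large $s$,
$$|\hat P_s(z)-P_s(z)|\le e^{-a\ell/4}|z|^\ell\qquad(|z|\ge r).\tag{5}$$
To see this, consider the polynomial $g(w):=w^\ell(\hat P_s-P_s)(1/w)$. It is the centred average of $B$ independent products $\prod_{i\in I}(1-wX_i)$. For $|w|=2/r$,
$$\mathbb E|g(w)|^2\le(1+2/r)^{2\ell}/B\le e^{-3a\ell/4}.$$
By Parseval's identity and Cauchy–Schwarz, $\sup_{|w|\le1/r}|g|^2$ is at most $4/3$ times the mean of $|g|^2$ on this circle. Markov's inequality bounds the probability that (5) fails by $\frac43e^{-a\ell/4}$, which is summable. From now on we work on the event that (5) holds eventually.

Since $-\log(1-1/r)\le2/r\le a/8$, every probability measure $\sigma$ on $[0,1]$ satisfies
$$e^{-a\ell/4}|z|^\ell\le e^{\ell(U_\sigma(z)-a/8)}\qquad(|z|\ge r).\tag{6}$$

*Step 2: estimating the profile.* On $[r,r+1]$ all products are positive, so (∗) gives $\ell^{-1}\log P_s=U_{\rho_s}+o(1)$ uniformly there. By (5) and (6), the same holds for $\ell^{-1}\log\hat P_s$. Let $\hat\rho_s$ minimize
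$$\sup_{[r,r+1]}\big|\ell^{-1}\log\hat P_s-U_\sigma\big|$$
over probability measures $\sigma$ on $[0,1]$.

The map $\sigma\mapsto U_\sigma|_{[r,r+1]}$ is continuous. It is injective, because $U_\sigma(x)=\log x-\sum_{k\ge1}k^{-1}x^{-k}\int t^k\,d\sigma$ determines all moments. Its domain is compact, so its inverse is uniformly continuous. Therefore $W(\hat\rho_s,\rho_s)\to0$.

*Step 3: estimating the edge to accuracy $\gamma=1/N$.* For each grid point $c\in\{0,\gamma,\dots,1\}$, apply Lemma A.2 with $D=\mathbb C\setminus[0,c]$, a fixed disc $D_0\subset\{|z|\ge r\}$, and $K=K_{c,\gamma}$. This gives $\tau$ and $K'$. Put $d:=\operatorname{dist}(K',[0,c])\in(0,\gamma]$. Let $\eta>0$ be the minimum of $a\tau d/112$ over the grid. It depends only on $a$ and $N$.

Call $c$ *admissible* at stage $s$ if there is a mixture $Q_s$ of degree $\ell$ such that

- its profiles are supported in $[0,c]$ and lie within $\eta$ of $\hat\rho_s$;
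- $|Q_s(z)-\hat P_s(z)|\le e^{-a\ell/4}|z|^\ell$ for $|z|\ge r$.

Let $c_s^N$ be the least admissible grid point, or $1$ if there is none. We claim that
$$|c_s^N-b|\le1/N\quad\text{for all large }s.\tag{7}$$
The least grid point $c\ge b$ is eventually admissible, with $Q_s=P_s$. Since the grid is finite, it remains to show that any $c$ which is admissible infinitely often satisfies $b\le c+\gamma$.

Pass to a subsequence along which $c$ is admissible and $\rho_s\to\rho$. Let $\rho'$ be the image of $\rho$ under $t\mapsto\min(t,c)$. For large $s$, the profiles of $Q_s$ lie within $2\eta$ of $\rho$. The map is 1-Lipschitz and fixes these profiles, so they also lie within $2\eta$ of $\rho'$. Hence $W(\rho,\rho')\le4\eta$, and the profiles of $P_s$ eventually lie within $5\eta$ of $\rho'$.

Consider
$$u:=\ell^{-1}\log\big(|P_s-Q_s|/2\big)-U_{\rho'},$$
which is subharmonic, or identically $-\infty$, on $D$. By (2), $u\le5\eta/d$ on $K'$. By admissibility, (5) and (6), $u\le-a/8$ on $D_0$. Lemma A.2 gives
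$$u\le5\eta/d-a\tau/8\quad\text{on }K_{c,\gamma}.$$

The measure $\rho'$ and the profiles of $Q_s$ are supported in $[0,c]$. So for $x+iy\in K_{c,\gamma}$,
$$U_{\rho'}(x+iy)\le U_{\rho'}(x)+\frac{y^2}{2\gamma^2},\qquad Q_s(x)\ge e^{\ell(U_{\rho'}(x)-2\eta/d)}.$$
Since $7\eta/d\le a\tau/16$, these three bounds combine to give
$$|P_s(x+iy)-Q_s(x+iy)|\le2e^{-a\tau\ell/16}\,Q_s(x)\,e^{\ell y^2/(2\gamma^2)}.$$
Thus (3) holds for large $s$. Moreover, $Q_s$ has nonnegative coefficients in powers of $z-c$. Lemma A.3 and (∗) give $b\le c+\gamma$, which proves (7).

*Step 4: removing the accuracy parameter.* At stage $s$, take the largest $N\le s$ for which the intervals $[c_s^n-1/n,\ c_s^n+1/n]$, $n\le N$, have a common point. Report the least such point. For any fixed $N_0$, (7) shows that $b$ eventually lies in the first $N_0$ intervals. The reported value is then within $2/N_0$ of $b$. The estimator is therefore consistent.

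*Step 5: sets and compositions.* Let $f_1,f_2,\dots$ be dense in $[0,1]^\Omega$. The nonempty closed convex subsets of $\Delta$ form a compact space in Hausdorff distance. On it, $C\mapsto(\overline R_C(f_n))_n$ is a continuous injection into a metrizable product space. Choosing a set whose image is nearest to the vector of estimates thus gives a consistent estimator of $\operatorname{co}\mathcal M$.

If $\pi_j\to\pi$, Step 2 consistently estimates the image of $\pi$ under each map $p\mapsto\mathbb E_p[f_n]$. These images determine $\pi$ by the Cramér–Wold theorem. The same compactness argument gives a consistent estimator of $\pi$. ∎

### A.5 No Consistent Estimator for $\kappa=\infty$

Fix $\pi$ with mean $\bar p$, and draw $m_1,m_2,\dots$ independently from $\pi$. Since $L_j/\log j\to\infty$, we have $\sum_je^{-\varepsilon L_j}<\infty$ for every $\varepsilon>0$. Apply Hoeffding's inequality and Borel–Cantelli to a countable dense family of continuous functions on $\Delta$. This gives $\pi_j\to\pi$ almost surely, so almost every $m$ is stable with limiting composition $\pi$.

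Averaged over $m$, the data are i.i.d. with law $\bar p$. By Fubini's theorem, a consistent estimator of a function $\varphi$ of the limiting composition converges to $\varphi(\pi)$ under this i.i.d. law. But the constant sequence $\bar p$ is also stable, so the limit equals $\varphi(\delta_{\bar p})$. Thus $\varphi(\pi)$ depends only on $\bar p$. The upper prevision of $\operatorname{supp}\pi$ does not have this property. ∎

### A.6 No Sound and Consistent Estimator for $\kappa>0$

We use two elements of $\Omega$, heads and tails, and identify a coin with its probability of heads. The idea is to imitate a stable batch by an unstable one whose coins are all bounded away from $1$.

**Lemma A.4.** *Let $\delta>0$ be sufficiently small, $c:=1-\delta^2$ and $\theta:=(1-\delta)c$. For any $h\ge1$, toss $h$ coins of bias $1$ and $h$ coins of bias $\theta$ in uniformly random order. The resulting law is within total variation distance $(3\sqrt\delta)^h$ of a convex combination of product laws with biases in $\{0,c\}$.*

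*Proof.* The number of heads has generating function $[w(1-\theta+\theta w)]^h$. With $v:=1-c+cw$, this equals $q(v)^h$, where
$$q(v)=\frac{(v-\delta^2)(\delta+(1-\delta)v)}{c}=-\alpha_0+\alpha_1v+\alpha_2v^2.$$
As $\delta\to0$, we have $\alpha_0\sim\delta^3$, $\alpha_1\sim\delta$ and $\alpha_2\to1$. Take $\delta$ so small that all three are positive and
$$24\alpha_0\alpha_2\le\alpha_1^2,\qquad\alpha_0+\alpha_1\delta+\alpha_2\delta^2\le3\delta^2.$$
Write $q^h=\sum_{n=0}^{2h}a_nv^n$. The law of the number of heads is then the signed combination $\sum_na_n\operatorname{Bin}(n,c)$, and $\sum_na_n=1$.

We claim that $a_n>0$ and $0\le a_{n+1}\le(2\alpha_2/\alpha_1)a_n$ for $3h/2\le n\le2h$. This holds for $n=2h$. Suppose that it holds for $n$, and that $n-1\ge3h/2$. Comparing coefficients of $v^n$ in $q\,(q^h)'=hq'q^h$ gives
$$\alpha_2(2h-n+1)a_{n-1}=\alpha_1(n-h)a_n-\alpha_0(n+1)a_{n+1}\ge\Big(\frac{\alpha_1}2-\frac{6\alpha_0\alpha_2}{\alpha_1}\Big)ha_n\ge\frac{\alpha_1h}{4}a_n.$$
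Since $1\le2h-n+1\le h/2$, we obtain $a_{n-1}\ge\alpha_1a_n/(2\alpha_2)$. The claim follows by downward induction.

The remaining coefficients are small:
$$\varepsilon:=\sum_{n<3h/2}|a_n|\le\delta^{-3h/2}(\alpha_0+\alpha_1\delta+\alpha_2\delta^2)^h\le(3\sqrt\delta)^h.$$
Discard them and normalize the others. This produces a probability vector within $\ell^1$-distance $2\varepsilon$ of $(a_n)$. Draw $n$ from it, place coins of bias $c$ at $n$ uniformly random positions among the $2h$, and place coins of bias $0$ elsewhere.

The two laws of the number of heads are within $\varepsilon$ in total variation. Both laws on $\{0,1\}^{2h}$ are exchangeable, so they are at the same distance. ∎

Now let $\kappa>0$ and $h_j:=\lfloor L_j/2\rfloor$. For large $j$, $h_j$ exceeds a fixed positive multiple of $\log j$. We can therefore choose $\delta$, and then $j_0$, such that $\sum_{j\ge j_0}(3\sqrt\delta)^{h_j}<1$.

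Construct two random sequences of coins. Independently for each $j\ge j_0$, fill the first $2h_j$ positions of batch $j$ with the shuffled coins of Lemma A.4 in the first sequence, and with their imitation in the second. In all other positions, use the coin $\theta$ in both. The two data laws are at total variation distance less than $1$, so they are not mutually singular.

Every realization of the first sequence is stable for $\{\theta,1\}$. Every realization of the second has all biases at most $c<1$. Let $f$ indicate heads. A consistent and sound estimator would satisfy $\hat R_n(f)\to1$ almost surely under the first law, and $\limsup_n\hat R_n(f)\le c$ almost surely under the second. The laws would then be mutually singular, a contradiction. This completes the proof of Theorem 3.3. ∎
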